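# The Computational Limit of Joint Coverage and Convergence Time Optimization in UAV-Enhanced Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—When unmanned aerial vehicles (UAVs) collect sensor data for federated learning (FL), wider beams increase coverage but prolong each global iteration. Yahya, Maghsudi, and Stanczak balance these objectives with bandit algorithms that examine all $W^U$ configurations of $U$ UAVs with $W$ beamwidths. We determine how far this cost can be reduced when beams do not overlap, UAVs are independent, and wider beams are stochastically slower. We approximate the whole Pareto front to additive accuracy $\epsilon$ with polynomially many rounds and running time $2^{O(1/\sqrt\epsilon)}\mathrm{poly}(U,W)$. Under the randomized gap exponential time hypothesis (Gap-ETH), the exponent is optimal up to a constant factor, even with two beamwidths and known distributions. For log-concave delay distribution functions, the exponent becomes $\epsilon^{-1/4}$ up to logarithmic factors. Under the same hypothesis, the best worst-case Chebyshev-scalarized regret attainable in polynomial time over $n$ rounds is $\Theta(n/\log^2 n)$ for networks with $UW\le n^{1/5}$.

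**Index Terms**—Federated learning, unmanned aerial vehicles, multi-objective multi-armed bandits, Pareto front, lower bounds.

## I. Introduction

In synchronous FL, the server waits for its slowest client. If the clients are UAVs that gather data from ground sensors, each beamwidth therefore affects two objectives in different ways. Coverage is a sum over the UAVs, whereas the iteration time is a maximum of random delays.

Yahya *et al.* [1] model this trade-off as a bi-objective multi-armed bandit with one arm per beamwidth configuration. They apply the Pareto and scalarized algorithms of [2]. For large networks, they extend sequential elimination [3] to the ratio of reward to energy cost. All these methods play each of the $K=W^U$ arms at least once.

A separate line of research selects random variables with known distributions. The closest work is by Eppstein and Lueker [4], whose max-min problem has the form of the delay objective in [1]. They solve it in polynomial time when the distributions share a constant number of support points, and leave the general case open. Maximizing an expected *maximum* admits approximation schemes [5]–[7]. Liu [8] excludes fully polynomial schemes for that objective under two knapsack constraints, where the deterministic problem is already hard. None of these works determines the optimal dependence on the accuracy. **Table I** compares the results.

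**Table I.** Related approaches.

| Paper | Objective | Algorithm | Lower bound |
|---|---|---|---|
| [1] | Coverage and delay, bandit feedback | At least $W^U$ rounds | None |
| [4] | Largest expected minimum | Exact for constant support size | Left open |
| [5]–[7] | Largest expected maximum | Time $t(\epsilon)\,\mathrm{poly}(U)$ in [6], [7] | Exact problem is NP-hard |
| This paper | Coverage and delay, bandit feedback, independent UAVs | Time $2^{O(1/\sqrt\epsilon)}\mathrm{poly}(U,W)$ | $2^{\Omega(1/\sqrt\epsilon)}$ under Gap-ETH |

### A. Motivation

The experiments in [1] show that linear scalarization misses optimal arms on a non-convex Pareto front, while Chebyshev scalarization reaches more of them. With four UAVs, one can afford to inspect every arm. We ask what reaching these arms costs in a large network. Polynomially many observations turn out to suffice, and the remaining obstacle is computation.

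### B. Tangent Planes as a Solution Framework

The expected delay reward is convex in a sum of logarithmic distribution functions, as observed in [4]. Replacing it by a tangent plane separates the UAVs, a familiar device in low-rank optimization [9]. Guessing the point of tangency to accuracy $\sqrt\epsilon$ loses only $O(\epsilon)$. By the method of Birman and Solomjak [10], $2^{O(1/\sqrt\epsilon)}$ guesses suffice.

The lower bound works at the same scale. It places each of the $M$ edges of a graph in a delay window of width about $1/M$ and perturbs the distributions there by about $1/M$. The first-order effects cancel. The second-order effect, of total size about $M^{-2}$, counts the edges of a cut.

### C. Our Contributions

For the model of **Section II**, the contributions are as follows.

- Proving that, under Gap-ETH, finding an $\epsilon$-optimal arm for a single Chebyshev function needs time $2^{\Omega(1/\sqrt\epsilon)}$.
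- Giving a bandit algorithm with a matching exponent that approximates the whole front, including the energy cost.
- Establishing the corresponding exponent $\epsilon^{-1/4}$, up to logarithmic factors, for log-concave delays.
- Deriving the optimal regret of polynomial-time algorithms under Gap-ETH, and the NP-hardness of the problem left open in [4].

### D. Paper Organization

**Sections II** and **III** give the model and the problem. **Section IV** states the lower bounds, and **Section V** presents the algorithm. **Section VI** concludes. The proofs are in the Appendix.

## II. System Model

There are $U\ge2$ UAVs with $W\ge2$ beamwidths, indexed from narrowest to widest. An arm is a vector $\boldsymbol\theta\in\{1,\dots,W\}^U$. The beams do not overlap, as in the experiments of [1].

At beamwidth $w$, UAV $i$ has a normalized coverage $C_i(w)\in[0,1]$, a normalized energy cost $E_i(w)\in[0,1]$, and a delay $T_i(w)$. Its delay reward is $Y_i(w)=\min\{1,T_0/T_i(w)\}$ for a fixed $T_0>0$. After playing $\boldsymbol\theta$, the server observes only

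$$X^{\rm cov}=\frac1U\sum_i C_i(\theta_i),\qquad X^{\rm del}=\min_iY_i(\theta_i),\qquad c=\frac1U\sum_iE_i(\theta_i).$$

Their means are $\mu^{\rm cov}(\boldsymbol\theta)$, $\mu^{\rm del}(\boldsymbol\theta)$, and $\mu^{\rm c}(\boldsymbol\theta)$. Throughout, a *network* satisfies two assumptions.

1. Different UAVs are independent, and rounds are independent and identically distributed. The three quantities of one UAV may be dependent.
2. As $w$ increases, $\mathbb E[C_i(w)]$ does not decrease and $F_{i,w}(y)=\mathbb P[Y_i(w)>y]$ does not increase.

By independence,

$$\mu^{\rm del}(\boldsymbol\theta)=\int_0^1F_{\boldsymbol\theta}(y)\,dy,\qquad F_{\boldsymbol\theta}=\prod_iF_{i,\theta_i}.\tag{1}$$

A network is *log-concave* if every function $t\mapsto\mathbb P[T_i(w)\le t]$ is log-concave.

The algorithms in [1] assume no parametric family. The statistical analysis there uses delays of the form

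$$T=t_{\rm s}N+\sum_l\frac{A_l}{\ln(1+\gamma_l|h_l|^2)}.\tag{2}$$

Here $N$ is Poisson, $t_{\rm s}$ is the processing time per sensor, $A_l$ and $\gamma_l$ are positive constants, and the $h_l$ are Ricean gains. The random variables are independent. Such delays are nearly log-concave when $t_{\rm s}$ is small.

**Proposition 1.** *A delay of the form (2) can be coupled with a variable $\tilde T$ that has a log-concave distribution function and satisfies $T\le\tilde T\le T+t_{\rm s}$.*

*Proof:* See Appendix A.

## III. Problem Formulation

### A. Approximating the Pareto Front

A list of arms is an *$\epsilon$-cover* if, for every arm $\boldsymbol\theta$, it contains an arm whose two mean rewards are at most $\epsilon$ lower and whose mean cost is at most $\epsilon$ higher.

One cover serves all linear and Chebyshev scalarizations. If the scalarized reward lies in $[0,1]$ and all mean costs are at least $c_{\min}$, it also contains an arm within $2\epsilon/c_{\min}^2$ of the best reward-to-cost ratio.

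### B. Optimizing One Chebyshev Function

The lower bounds concern an easier task. Let $z^{\rm cov}$ and $z^{\rm del}$ be the smallest values of the two mean rewards, and let

$$f(\boldsymbol\theta)=\tfrac12\min\{\mu^{\rm cov}(\boldsymbol\theta)-z^{\rm cov},\ \mu^{\rm del}(\boldsymbol\theta)-z^{\rm del}\}.$$

This is the Chebyshev function of [1] with equal weights. A common offset of the reference point would only add a constant. An arm is *$\epsilon$-optimal* if $f(\boldsymbol\theta)\ge\max f-\epsilon$. Every $\epsilon$-cover contains such an arm. The *regret* over $n$ rounds is $\sum_{t\le n}\mathbb E[\max f-f(\boldsymbol\theta_t)]$.

### C. Computational Model

Algorithms may be randomized and adaptive. They read observations in binary, and every round costs at least one time step. We use the randomized form of Gap-ETH [11], [12].

**Gap-ETH.** *There are $\rho,\lambda\in(0,1)$ such that no randomized algorithm running in time $O(2^{\lambda m})$ distinguishes, with success probability $2/3$, satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\rho m$ clauses.*

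As usual, each clause contains three distinct variables.

## IV. Lower Bounds on the Running Time

For $W=2$, identify an arm with the set $S$ of UAVs that use the wide beam. For a graph whose vertices are the UAVs, let $\chi(S)$ be the fraction of edges with exactly one endpoint in $S$. The next proposition shows that independent delays can encode any graph.

**Proposition 2.** *Consider a loopless multigraph with $U$ vertices and $M\ge U$ edges.*

*(a) Let $q=1-1/M$ and $\gamma=(1-q)^2/q$. There is a network whose delays take finitely many values in $[T_0,2T_0]$, with*

$$\mu^{\rm del}(S)=\frac12+\frac12q^{8M+|S|}\Big(1+\frac\gamma2\chi(S)\Big).\tag{3}$$

*(b) For $\beta\in(0,1]$, there is a log-concave network with*

$$\big|\mu^{\rm del}(S)-\Lambda_{|S|}-\kappa\chi(S)\big|\le2\beta\kappa+O(M^{-5}).\tag{4}$$

*Here $\Lambda_k=\int_0^1e^{-\beta(y^2+ky/M)}dy$ and $\kappa=c_1\beta^2M^{-4}$ for an absolute constant $c_1>0$.*

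*Proof:* See Appendix B.

The Chebyshev function can force exactly half of the beams to be wide. Optimizing it then requires finding a large cut.

**Theorem 1.** *Consider algorithms that, given $\epsilon$, output a list containing an $\epsilon$-optimal arm with probability at least $2/3$. Under Gap-ETH, there is $c_0>0$ such that the following hold, even for $W=2$ and unit costs.*

*(a) No such algorithm runs in time $O\big(2^{c_0(U+\epsilon^{-1/2})}\big)$ on all networks with delays in $[T_0,2T_0]$.*

*(b) No such algorithm runs in time $O\big(2^{c_0(U+\epsilon^{-1/4})}\big)$ on all log-concave networks.*

*Part (a) persists if the algorithm receives the distributions and may take an extra factor polynomial in their description length. For the networks in (a), time $\mathrm{poly}(U,1/\epsilon)$ is already impossible unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof:* See Appendix C.

The instances in (a) have $\epsilon=\Theta(U^{-2})$. At this accuracy, the factor $K$ in the running times of [1] cannot be reduced to $K^{o(1)}$ under Gap-ETH. The construction also answers the question in [4].

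**Corollary 1.** *Given independent nonnegative variables with finite supports and rational data in binary, it is NP-hard to select a prescribed number of them so that their expected minimum is within some fixed constant factor of the largest possible. The same holds for selecting one variable from each of a list of pairs.*

*Proof:* See Appendix D.

## V. A Matching Algorithm

A family $\mathcal G$ of step functions on $[0,1]$ is an *$\eta$-net* for a network if, for every arm $\boldsymbol\theta$, some $g\in\mathcal G$ satisfies

$$0\le g\le\sqrt{F_{\boldsymbol\theta}}\ \text{ almost everywhere},\qquad\int_0^1\big(\sqrt{F_{\boldsymbol\theta}}-g\big)^2dy\le\eta.\tag{5}$$

**Proposition 3.** *Let $0<\eta\le1/2$.*

*(a) One family of size $2^{O(\eta^{-1/2})}$ is an $\eta$-net for every network.*

*(b) One family of size $2^{O(\eta^{-1/4}\log^2(1/\eta))}$ is an $\eta$-net for every log-concave network.*

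*Each family can be listed within a time bound of the same form, and its members have $\mathrm{poly}(1/\eta)$ steps.*

*Proof:* See Appendix E. Part (a) is a constructive form of the classical entropy bound for monotone functions [10].

Let $\mathbf 1$ be the arm with all beams narrowest. Let $\mathbf 1^{i,w}$ be obtained from it by switching UAV $i$ to beamwidth $w$.

**Algorithm 1: Tangent-Plane Pareto Search**

*Input:* $\epsilon$, $\delta$, and an $(\epsilon/6)$-net $\mathcal G$. Set $\sigma=\epsilon/(12U)$ and $n_0=\lceil72U^2\epsilon^{-2}\ln(6UW/\delta)\rceil$.

1. Play $\mathbf 1$ and each $\mathbf 1^{i,w}$, $w\ge2$, for $n_0$ rounds. Let $\hat P$ and $\hat P_{i,w}$ be the empirical survival functions of $X^{\rm del}$.
2. Set $A=\hat P+\sigma$, $R_{i,1}=1$, and $R_{i,w}=\min\{1,(\hat P_{i,w}+3\sigma)/A\}$. These define $\hat F_{\boldsymbol\theta}=A\prod_iR_{i,\theta_i}$.
3. Let $\mathbf d_{i,w}$ be the empirical mean of $(X^{\rm cov},c)$ at $\mathbf 1^{i,w}$ minus that at $\mathbf 1$, rounded to the nearest multiples of $\sigma$. Set $\mathbf d_{i,1}=0$. The *signature* of $\boldsymbol\theta$ is $\sum_i\mathbf d_{i,\theta_i}$.
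4. For each $g\in\mathcal G$ and each attainable signature, use dynamic programming to find an arm with that signature maximizing
$$L_g(\boldsymbol\theta)=\int_{g>0}g^2\Big(1+\ln\frac{A}{g^2}\Big)dy+\sum_i\int_0^1 g^2\ln R_{i,\theta_i}\,dy.$$
5. For each signature, output the arm with the largest value over all $g$. Call this value its *score*.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2]$. Algorithm 1 uses at most $UWn_0$ rounds. With probability at least $1-\delta$, it returns an $\epsilon$-cover, from which a $3\epsilon$-optimal arm can be selected without further rounds. Up to a factor $\mathrm{poly}(U,W,\log(1/\delta))$, its running time is*

- *$2^{O(\epsilon^{-1/2})}$ for every network;*
- *$2^{O(\epsilon^{-1/4}\log^2(1/\epsilon))}$ for log-concave networks, and for networks with delays (2) and $t_{\rm s}\le\epsilon T_0/24$.*

*Proof:* See Appendix F.

**Corollary 2.** *Consider a known horizon $n$ and all networks with $UW\le n^{1/5}$. An algorithm with running time polynomial in $n$ has worst-case regret $O(n/\log^2n)$. Under Gap-ETH, no such algorithm has worst-case regret $o(n/\log^2n)$. With unrestricted computation, regret $O(n^{7/8})$ is attainable.*

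*Proof:* See Appendix G.

## VI. Conclusion

For independent UAVs with non-overlapping beams and monotone delays, the exponential dependence on $U$ in [1] can be removed. An exponential dependence on $1/\sqrt\epsilon$ takes its place and, under Gap-ETH, is necessary. Log-concavity lowers the exponent to essentially $\epsilon^{-1/4}$.

The lower bounds concern the Pareto front and Chebyshev scalarization, and make no claim about linear scalarization. For the particular family (2), we prove only upper bounds. We have not optimized the polynomial number of rounds.

## VII. Appendix

### A. Proof of Proposition 1

The Poisson distribution function is log-concave on the nonnegative integers. Hence the linear interpolation $H$ of $k\mapsto-\ln\mathbb P[N\le k]$ is convex and non-increasing on $[0,\infty)$. The function $\phi(x)=\inf\{t\ge0:H(t)\le x\}$, $x>0$, is convex because its epigraph is convex.

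If $V$ is standard exponential, then $\mathbb P[\phi(V)\le k]=e^{-H(k)}$. We may therefore take $N=\lceil\phi(V)\rceil$. Define $\tilde T$ by replacing $N$ in (2) with $\phi(V)+1$. Then $T\le\tilde T\le T+t_{\rm s}$.

The density of $|h_l|^2$ is proportional to $e^{-ax}I_0(b\sqrt x)$ for constants $a,b$. It is log-concave by the product formula $I_0(z)=\prod_k(1+z^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function $J_0$. Moreover, $1/\ln(1+\gamma_lx)$ is convex in $x>0$.

Thus $\tilde T$ is a convex function of a vector with a log-concave density. The product of that density and $\mathbb 1[\tilde T\le t]$ is jointly log-concave in the vector and $t$. Prékopa's theorem [13], that marginals of log-concave functions are log-concave, completes the proof. ∎

### B. Proof of Proposition 2

Number the edges $e=1,\dots,M$. Set $s_{i,e}=1$ at one endpoint of $e$, $s_{i,e}=-1$ at the other, and $s_{i,e}=0$ elsewhere. Then $\sum_{i\in S}s_{i,e}$ is $\pm1$ if $S$ cuts $e$, and is zero otherwise.

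**(a)** Define $a_i(0)=0$, $a_i(2e-1)=s_{i,e}$, and $a_i(2e)=-s_{i,e}$. For $1\le j\le2M$, put

$$b_i(j)=\sum_{l=1}^j|a_i(l)-a_i(l-1)|,\qquad B_j=\sum_ib_i(j).$$

We have $B_j\le2\sum_{i,l}|a_i(l)|=8M$.

Starting at $y=1/2$, lay out $2M$ consecutive half-open windows, the $j$th of length $q^{8M-B_j}/(4M)$. Their total length is at most $1/2$. Let all survival functions equal one before the windows and zero after them. On window $j$, set

$$F_{i,1}=q^{b_i(j)},\qquad F_{i,2}=q^{b_i(j)+1+a_i(j)}.$$

Both exponents are nonnegative and non-decreasing in $j$. These are therefore survival functions of variables $Y\in[1/2,1]$, and we set $T=T_0/Y$. Since $1+a_i(j)\ge0$, we have $F_{i,2}\le F_{i,1}$.

Window $j$ contributes

$$\frac{q^{8M+|S|}}{4M}\,q^{\sum_{i\in S}a_i(j)}$$

to (1). Over the two windows of an edge, the last factor sums to $q+q^{-1}=2+\gamma$ if the edge is cut, and to $2$ otherwise. Summing over the edges gives (3).

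**(b)** Let $\psi$ be the third derivative of $x^6(1-x)^6$ on $[0,1]$, extended by zero and scaled by a positive rational so that $|\psi''|\le1$. Then $\psi\in C^2(\mathbb R)$ and $|\psi|,|\psi'|\le1$. By integration by parts, $\psi$ is orthogonal to all quadratic polynomials.

Put $I_e=[(e-1)/M,e/M)$ and

$$\psi_e(y)=M^{-2}\psi(My-e+1),\qquad a_i=\sum_es_{i,e}\psi_e.$$

Let $b_i$ be the $C^1$ function with $b_i(0)=b_i'(0)=0$ and $b_i''=|s_{i,e}|$ on $I_e$. Each edge has two endpoints, so $\sum_ib_i(y)=y^2$. For $0\le y<1$, set

$$F_{i,1}(y)=e^{-\beta b_i(y)},\qquad F_{i,2}(y)=e^{-\beta(b_i(y)+y/M+a_i(y))},$$

and let both vanish for $y\ge1$.

Because $|a_i''|\le b_i''$, the functions $b_i$ and $b_i+y/M+a_i$ are convex. They start at zero with nonnegative slope, so they are non-decreasing. Composing them with $t\mapsto T_0/t$ preserves convexity, and hence $T=T_0/Y$ has a log-concave distribution function. Also, $|a_i'|\le1/M$ gives $y/M+a_i\ge0$, so $F_{i,2}\le F_{i,1}$.

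Let $k=|S|$ and $v(y)=e^{-\beta(y^2+ky/M)}$. On $[0,1]$, we have $1-2\beta\le v\le1$, and $v'''$ is bounded by an absolute constant. By (1), $\mu^{\rm del}(S)-\Lambda_k$ is the sum over the cut edges of

$$\int_{I_e}v\,(e^{\pm\beta\psi_e}-1)=\pm\beta\int_{I_e}v\psi_e+\frac{\beta^2}2\int_{I_e}v\psi_e^2+O(M^{-7}).$$

Subtracting the quadratic Taylor polynomial of $v$ shows that the first integral on the right is $O(M^{-6})$. The second lies between $1-2\beta$ and $1$ times $\|\psi\|_2^2M^{-5}$. Summing proves (4) with $c_1=\|\psi\|_2^2/2$. ∎

### C. Proof of Theorem 1

**From formulas to graphs.** We use the textbook reduction through not-all-equal satisfiability [14]. Add variables $x_0,x_1,\dots,x_m$. Replace the $j$th clause $a\vee b\vee c$ by the triples $(a,b,x_j)$ and $(\bar x_j,c,x_0)$. When $x_0$ is false, some value of $x_j$ makes both triples non-constant if and only if the clause is true.

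Create two vertices per variable, one for each literal, and a triangle for each triple. If a variable occurs $k$ times in the triples, join its literals by $2k$ parallel edges. The graph has $M=18m$ edges and an even number $U$ of vertices, with $M/9\le U\le M$.

If both literals of a variable lie on the same side of a cut, moving one gains $2k$ edges and loses at most $2k$. Hence some maximum cut separates every pair of literals. Such a cut has equal sides and defines an assignment with $x_0$ false. It contains the $12m$ parallel edges and two edges per non-constant triple. Consequently:

- If the formula is satisfiable, some $S$ with $|S|=U/2$ has $\chi(S)=8/9$.
- If every assignment violates at least $\rho m$ clauses, every $S$ has $\chi(S)\le(8-\rho)/9$.

**A gap in the delay reward.** For each network of Proposition 2, we find $\tau$ and $\Gamma>0$ with two properties.

(i) If $|S|=U/2$ and $\chi(S)=8/9$, then $\mu^{\rm del}(S)\ge\tau$.

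(ii) If $|S|>U/2$, or if $|S|=U/2$ and $\chi(S)\le(8-\rho)/9$, then $\mu^{\rm del}(S)\le\tau-\Gamma$.

For network (a), let

$$Q=\tfrac12q^{8M+U/2}=\Theta(1),\qquad\tau=\tfrac12+Q(1+4\gamma/9),\qquad\Gamma=Q\gamma\rho/18.$$

Both properties follow from (3) and $q(1+\gamma/2)\le1$. Here $\Gamma=\Theta(\rho M^{-2})$.

For network (b), take $\beta=\rho/100$, with $\rho$ rational without loss of generality. For large $M$, the error in (4) is at most $\kappa\rho/36$. Set

$$\tau=\Lambda_{U/2}+\kappa(8/9-\rho/36),\qquad\Gamma=\kappa\rho/18=\Theta(M^{-4}).$$

The cases with $|S|=U/2$ follow from (4). The case $|S|>U/2$ follows because $\Lambda_k-\Lambda_{k+1}=\Theta(1/M)$ for $k<U$.

In both networks, $z^{\rm del}$ is attained when all beams are wide. Put $\alpha=2(\tau-z^{\rm del})$. This equals $2Q(1+4\gamma/9-q^{U/2})$ in (a) and $2(\Lambda_{U/2}-\Lambda_U)+O(M^{-4})$ in (b). For large $M$, it is at most one. Since $U\ge M/9$, it is bounded below by a positive constant.

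**Coverage.** Let $C_i(1)=0$, and let $C_i(2)$ be an independent Bernoulli variable with mean $\alpha$. Then $\mu^{\rm cov}(S)=\alpha|S|/U$ and $z^{\rm cov}=0$.

For a satisfiable formula, (i) gives $\max f\ge\alpha/4$. An arm with $|S|<U/2$ has $f\le\alpha/4-\alpha/(2U)$. An arm described in (ii) has $f\le\alpha/4-\Gamma/2$. Choose a rational $\epsilon$ between $1/8$ and $1/4$ times $\min\{\Gamma,\alpha/U\}$. For a satisfiable formula, every $\epsilon$-optimal arm then has $\chi(S)>(8-\rho)/9$.

**The decision procedure.** Simulate the given algorithm, and accept if an output arm has $\chi(S)>(8-\rho)/9$. This never accepts a formula in which every assignment violates at least $\rho m$ clauses.

An algorithm with running time $t$ reads at most $t$ bits of at most $t$ observations. Inverse-transform sampling from the explicit distributions generates these bits within total variation distance $1/100$ in time $\mathrm{poly}(t,M)$. Two independent runs therefore accept a satisfiable formula with probability above $2/3$.

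We have $U+\epsilon^{-1/2}=O(m)$ in (a) and $U+\epsilon^{-1/4}=O(m)$ in (b). For sufficiently small $c_0$, the procedure takes time $O(2^{\lambda m})$, contradicting Gap-ETH.

Network (a) has a rational description of size $\mathrm{poly}(M)$, which the procedure can also hand to the algorithm. Finally, the argument for (a) remains valid with $\rho=1/m$ and $\epsilon=\Theta(m^{-3})$. Time $\mathrm{poly}(U,1/\epsilon)$ would thus place 3SAT in RP. ∎

### D. Proof of Corollary 1

Take the graph of Appendix C and the integers $a_i(j)$ of Appendix B(a). Starting at zero, lay out windows of lengths $2^{jU}$, $1\le j\le2M$. Give variable $i$ the non-increasing survival function that equals $2^{-2j-a_i(j)}$ on window $j$ and zero afterward. For $|S|=U/2$, the expected minimum is

$$\sum_j2^{-\sum_{i\in S}a_i(j)}=M\big(2+\chi(S)/2\big).$$

For pairs, offer the survival functions $2^{-2j}$ and $2^{-2j-a_i(j)}$ on windows of lengths $2^{2jU}$. The same formula then holds for every set $S$ of second choices.

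All numbers have polynomial length. By the PCP theorem [15], distinguishing the two kinds of formulas in Appendix C is NP-hard for some constant $\rho>0$. Their optimal values differ by a constant factor. ∎

### E. Proof of Proposition 3

**(a)** Let $p$ be the smallest power of two with $12/p^2\le\eta$. Write $\phi=\sqrt{F_{\boldsymbol\theta}}$ and $v=\lfloor p\phi\rfloor$. For a dyadic interval $I=[s,t)$, let $d_I=v(s)-v(t)$. Starting from $[0,1)$, halve every interval with $|I|d_I^2>1/p$.

At depth $k$, the numbers $d_I$ sum to at most $p$, and a halved interval has $d_I>\sqrt{2^k/p}$. Thus at most $\min\{2^k,p\sqrt{p/2^k}\}$ intervals are halved at that depth. The process terminates with at most $p+p/(1-2^{-1/2})\le5p$ intervals.

On a final interval $[s,t)$, set $g=v(t)/p$. Then $0\le\phi-g\le(d_I+1)/p$, and

$$\int(\phi-g)^2\le\frac2{p^2}\sum_I|I|(d_I^2+1)\le\frac{12}{p^2}.$$

The subdivision tree is described by at most $10p$ bits. The non-increasing sequence of values is described by at most $6p$ bits, using unary differences. Listing all descriptions proves (a).

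**(b)** Rescale so that $T_0=1$, and let $\Phi(t)=\prod_i\mathbb P[T_i(\theta_i)\le t]$. This function is log-concave, and $F_{\boldsymbol\theta}(y)=\Phi(1/y)$ for almost every $y\in(0,1)$. We work on $[1,\infty)$ with the probability measure $dt/t^2$.

For an integer $p\ge2$, let $\xi=p^{-4}$ and $t_k=1+k\xi$, $0\le k\le\xi^{-2}$. Call the cell $[t_k,t_{k+1})$ *live* if $\Phi(t_k)\ge\xi$. Let $\Phi^-$ equal $\Phi(t_k)$ on live cells and zero elsewhere. The variation within cells, the values below $\xi$, and the tail each contribute at most $\xi$ to $\int(\Phi-\Phi^-)$. Therefore

$$\int\big(\sqrt\Phi-\sqrt{\Phi^-}\big)^2\le\int(\Phi-\Phi^-)\le3\xi.$$

On live cells, put $H_k=-\ln\Phi(t_k)$ and $D_k=H_k-H_{k+1}$. Both sequences are non-increasing and lie in $[0,\ln(1/\xi)]$. Give cell $k$ the type

$$\big(\lfloor pH_k\rfloor,\ \lfloor pH_{k+1}\rfloor,\ \lfloor p\ln\max\{D_k,\xi^3\}\rfloor\big).$$

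Each coordinate is monotone and takes $O(p\log p)$ values. The live cells thus form $O(p\log p)$ runs of equal type.

On each run, replace the sequence $H_k$ by its chord, which lies above it by convexity. A run of one cell incurs no error. A run of $\nu\ge2$ cells has total drop at most $1/p$, so $\nu D_{\min}\le1/p$. Its third coordinate gives $D_{\max}\le(1+2/p)(D_{\min}+\xi^3)$. Since $\nu\le\xi^{-2}$, the error is at most

$$\nu(D_{\max}-D_{\min})\le2/p^2+3\xi.$$

Round the endpoint values of each chord up to multiples of $\xi$. The resulting sequence satisfies $H_k\le\bar H_k\le H_k+O(p^{-2})$. Let $g=e^{-\bar H_k/2}$ on live cells and zero elsewhere. Then $0\le\sqrt{\Phi^-}-g=O(p^{-2})$, so (5) holds with error $O(p^{-4})$.

Each $g$ is specified by $O(p\log p)$ endpoints, each with $\mathrm{poly}(p)$ possibilities. Taking $p=\Theta(\eta^{-1/4})$ proves (b). ∎

### F. Proof of Theorem 2

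**Estimation.** An empirical survival function from $n_0$ samples has uniform error above $\sigma$ with probability at most $2e^{-2n_0\sigma^2}$ [16]. Hoeffding's inequality gives the same bound for each empirical mean. At most $UW$ arms are played, so all errors are at most $\sigma$ with probability at least $1-6UWe^{-2n_0\sigma^2}\ge1-\delta$. Assume this event.

Let $P=F_{\mathbf 1}$ and $r_{i,w}=F_{i,w}/F_{i,1}\in[0,1]$, with $0/0=1$. Then $F_{\boldsymbol\theta}=P\prod_ir_{i,\theta_i}$ and $P\le A\le P+2\sigma$. Moreover,

$$r_{i,w}A\le r_{i,w}P+2\sigma\le\hat P_{i,w}+3\sigma\le r_{i,w}A+4\sigma.$$

Hence $r_{i,w}\le R_{i,w}\le r_{i,w}+4\sigma/A$. Telescoping the products gives, for every arm,

$$0\le\hat F_{\boldsymbol\theta}-F_{\boldsymbol\theta}\le(4U+2)\sigma\le5\epsilon/12.\tag{6}$$

**Tangent planes.** For all $F,G>0$, we have $G(1+\ln(F/G))\le F$. If $G\le F$, put $u=\sqrt{G/F}$ and use $\ln u\le u-1$ to obtain

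$$F-G\Big(1+\ln\frac FG\Big)=F(1-u^2+2u^2\ln u)\le F(1-u)^2(1+2u)\le3\big(\sqrt F-\sqrt G\big)^2.\tag{7}$$

By construction, $L_g(\boldsymbol\theta)=\int_{g>0}g^2(1+\ln(\hat F_{\boldsymbol\theta}/g^2))$. The first inequality and (6) give $L_g(\boldsymbol\theta)\le\mu^{\rm del}(\boldsymbol\theta)+5\epsilon/12$ for every $g$.

For the function $g$ in (5), replace $\hat F_{\boldsymbol\theta}$ by the smaller $F_{\boldsymbol\theta}$ and apply (7). With $\eta=\epsilon/6$, this gives $L_g(\boldsymbol\theta)\ge\mu^{\rm del}(\boldsymbol\theta)-\epsilon/2$. Thus

$$\mu^{\rm del}(\boldsymbol\theta)-\epsilon/2\le\max_{g\in\mathcal G}L_g(\boldsymbol\theta)\le\mu^{\rm del}(\boldsymbol\theta)+5\epsilon/12.\tag{8}$$

**The cover.** Fix $\boldsymbol\theta$, and let $\boldsymbol\theta'$ be the output arm with the same signature. By (8), $\mu^{\rm del}(\boldsymbol\theta')\ge\mu^{\rm del}(\boldsymbol\theta)-11\epsilon/12$. Each coordinate of $\mathbf d_{i,w}$ has error at most $5\sigma/2$. By additivity, the mean coverages of the two arms differ by at most $5U\sigma=5\epsilon/12$, and so do their mean costs. The output is therefore an $(11\epsilon/12)$-cover.

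The signature estimates $\mu^{\rm cov}-z^{\rm cov}$. The score minus $\int\hat F_{(W,\dots,W)}$ estimates $\mu^{\rm del}-z^{\rm del}$. Both errors are at most $11\epsilon/12$, so the output arm with the largest estimated $f$ is $3\epsilon$-optimal.

**Running time.** Partial signatures take $O(U^2/\sigma^2)$ values, and $L_g$ is additive over the UAVs. The dynamic program processes the UAVs in order and keeps the best partial sum for each partial signature. It takes polynomial time for each $g$. All integrals are finite sums, so Proposition 3 gives the bounds for general and log-concave networks.

Finite precision suffices. Rounding $X^{\rm del}$ up to a grid is the same as rounding every $Y_i$ up. This preserves the network assumptions and $\hat F_{\boldsymbol\theta}\ge F_{\boldsymbol\theta}$, and adds at most the grid spacing to the upper bound in (8). The other rounding errors enter additively. The unused margin $\epsilon/12$ absorbs them with polynomially many bits.

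Finally, consider delays (2). Proposition 1 supplies log-concave delays with $\tilde F_{\boldsymbol\theta}\le F_{\boldsymbol\theta}$. Since $\min\{1,T_0/t\}$ is $1/T_0$-Lipschitz,

$$\int(F_{\boldsymbol\theta}-\tilde F_{\boldsymbol\theta})\le t_{\rm s}/T_0\le\epsilon/24.$$

Appendix E(b) uses only log-concavity, so it applies to $\tilde F_{\boldsymbol\theta}$ with $\eta=\epsilon/24$. The resulting $g$ satisfies (5) for $F_{\boldsymbol\theta}$ with error at most $2\epsilon/24+2\epsilon/24=\epsilon/6$. ∎

### G. Proof of Corollary 2

Run Algorithm 1 with $\delta=1/n$, and then play the selected arm. Since $U^3W\le n^{3/5}$, the regret is $O(n^{3/5}\epsilon^{-2}\log n+n\epsilon)$. Taking $\epsilon=1/\log^2n$ gives the first claim, with time $2^{O(\log n)}$. Taking $\epsilon=n^{-1/8}$ gives the last claim.

Suppose that an algorithm has time $O(n^a)$ and worst-case regret $o(n/\log^2n)$. Run it on network (a) of Appendix C with $n=\lceil2^{\zeta m}\rceil$ for a constant $\zeta>0$. For large $m$, we have $UW\le n^{1/5}$. The regret per round is $o(m^{-2})$, whereas that appendix uses $\epsilon=\Theta(m^{-2})$.

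By Markov's inequality, some played arm is $\epsilon$-optimal with probability tending to one. The decision procedure of Appendix C, applied to the list of played arms, takes time $2^{O(a\zeta m)}$. A sufficiently small $\zeta$ contradicts Gap-ETH. ∎
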